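# The role of smoothness in randomization tests of copula symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For iid bivariate data with continuous margins, the Beare–Seo randomization tests of copula exchangeability and radial symmetry are known to be asymptotically valid when the copula has continuous partial derivatives. We remove this condition for the Kolmogorov–Smirnov and unweighted Cramér–von Mises statistics: the limiting level is correct at every symmetric copula with a nondegenerate null limit. For the statistic weighted by the empirical copula the same holds at absolutely continuous copulas, but the exchangeability test overrejects in the limit at Cuadras–Augé and similar copulas. Under a standard second-order condition, which allows tail dependence, the null rejection probability of the unweighted Cramér–von Mises tests is within $O(n^{-1+\varepsilon})$ of the nominal level for every $\varepsilon>0$.

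## 1 Introduction

This paper concerns tests of whether the copula $C$ of an iid bivariate sample is symmetric. With $(U,V)\sim C$, the hypothesis is that $\iota(U,V)$ has the same law as $(U,V)$, where
$$\iota(u,v)=(v,u)\ \text{ (exchangeability)}\quad\text{or}\quad\iota(u,v)=(1-u,1-v)\ \text{ (radial symmetry)}.$$
The first property is often imposed in auction models. The second fails when asset returns are more dependent in falling than in rising markets.

Genest, Nešlehová and Quessy (2012) and Genest and Nešlehová (2014) tested these hypotheses with a Cramér–von Mises statistic $R_n$, a version $S_n$ weighted by the empirical copula, and a Kolmogorov–Smirnov statistic $T_n$. Beare and Seo (2020) obtained critical values by applying $\iota$ to randomly selected rank pairs and then ranking again. Their Theorems 4.3 and 4.4 justify this for copulas with continuous partial derivatives, and give no rate. Seo (2021) treated equality of two copulas in a similar way, and Billio, Frattarolo and Guégan (2022) studied radial symmetry in higher dimensions. Other symmetry tests use Bernstein polynomials (Lyu and Belalia, 2023) or permutation patterns (Baringhaus and Grübel, 2026).

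We keep the Beare–Seo procedure and improve their theorems in two ways. First, we remove the hypothesis. For $R_n$ and $T_n$ the randomization distribution converges to the null limit law at every symmetric copula, and we identify the few copulas at which that law can be degenerate. For $S_n$ absolute continuity suffices, whereas mass on the diagonal can invalidate the exchangeability test. The closest earlier work is that of Bücher, Segers and Volgushev (2014) on the empirical copula process, which requires the partial derivatives to be continuous on a set of full measure.

Second, we strengthen the conclusion. Under the second-order condition of Segers (2012), the tests based on $R_n$ have level error $O(n^{-1+\varepsilon})$. The usual linearization of the empirical copula process has a remainder of order $n^{-1/4}$, up to logarithms (Segers, 2012; Bücher and Pakzad, 2025), and so cannot give this rate. Bounds of order $n^{-1}$ are known for degenerate $U$-statistics of degree two (Bentkus and Götze, 1999), but $R_n$ is not one. We compare the feasible test with an exact infeasible test, as Toulis (2019) does for residual-based tests. The argument also uses the symmetrization method of Götze (1979) and an inequality of Young (1936).

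Sections 2 and 3 define the statistics and the procedure. Section 4 states the results, Section 5 lists what remains open, and Appendix A contains the proofs.

## 2 Test statistics

### 2.1 Basic setup

We observe $n$ iid pairs with continuous margins and copula $C$. Their probability integral transforms are $(U_i,V_i)$, and their ranks divided by $n$ are $(U_{ni},V_{ni})$. Let $C_n$ and $C_n^\iota$ be the empirical cdfs of the rank pairs and of their images under $\iota$. Let $C^\iota$ be the cdf of $\iota(U,V)$. We call $C$ *symmetric* if $C=C^\iota$.

**Definition 2.1.** $C$ is *regular* if its partial derivatives $\dot C_1$ and $\dot C_2$ are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$ respectively. It is *smooth* if it is twice continuously differentiable on $(0,1)^2$ and, for some $K$,
$$|\partial_j\partial_kC(z)|\le K/w(z_j),\qquad w(u)=u(1-u),\quad j,k\in\{1,2\}.$$

Regularity is the hypothesis of Beare and Seo. Smoothness is Condition 4.1 of Segers (2012), restricted to the open square. It holds for nonsingular Gaussian and for Gumbel copulas (his Examples 5.1 and 5.3), and for Clayton copulas with positive parameter (Bücher and Pakzad, 2025, Example 2.6). It does not require the gradient to be continuous at the corners.

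### 2.2 Statistics and their limits

For either symmetry, $W_n$ denotes one of
$$R_n=n\iint(C_n-C_n^\iota)^2\,du\,dv,\qquad S_n=n\int(C_n-C_n^\iota)^2\,dC_n,\qquad T_n=\sqrt n\sup|C_n-C_n^\iota|.$$
A copula is Lipschitz, hence differentiable almost everywhere by Rademacher's theorem. Put $\dot C_j=0$ elsewhere. For a function $f$ on the square, write $f_1(u)=f(u,1)$, $f_2(v)=f(1,v)$ and
$$Lf(u,v)=f(u,v)-\dot C_1(u,v)f_1(u)-\dot C_2(u,v)f_2(v).$$
Set $\ell(z)=L1\{z\le\cdot\}$ and $\psi(z)=\ell(z)-\ell(\iota z)$. Let $\mathbb A$ be the continuous centered Gaussian process with the covariance of $1\{(U,V)\le\cdot\}-1\{\iota(U,V)\le\cdot\}$. The limits associated with $R_n,S_n,T_n$ are respectively
$$W=\iint(L\mathbb A)^2\,du\,dv,\qquad W=\int(L\mathbb A)^2\,dC,\qquad W=\operatorname{ess\,sup}|L\mathbb A|.$$
The essential supremum is with respect to Lebesgue measure.

## 3 Feasible randomization procedure

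**Procedure 3.1** (Beare and Seo).

1. Draw independent fair bits $\tau_i$ and independent uniform variables $\eta_i$ on $(0,1)$.
2. Form the points $\iota^{\tau_i}(U_{ni},V_{ni})-n^{-1}(\eta_i,\eta_i)$.
3. Compute the statistic from the ranks of these points, and call it $W_n^\tau$.

The $p$-value is $P_n=\mathrm P(W_n^\tau\ge W_n\mid\text{data})$. With $N$ independent repetitions it is replaced by $P_{n,N}=(1+\#\{b:W_n^{\tau_b}\ge W_n\})/(N+1)$.

We place this procedure beside an exact one. Let $\mathcal P$ consist of $2n$ points grouped into $n$ *orbits*. The two *partners* in orbit $i$ are located at $(U_i,V_i)$ and $\iota(U_i,V_i)$, and carry labels $e_p=1$ and $e_p=-1$ respectively. The location of $p$ is written $(p_1,p_2)$. A second label is $t_p=(-1)^{\tau_i}e_p$. Put $\theta=0$ for exchangeability and $\theta=1$ for radial symmetry, and let $\tilde\eta_i=(-1)^{\theta\tau_i}(\eta_i-\frac12)$.

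Select one point of each orbit by a fair coin, and call its location $Z_i$ and its labels $e_i,t_i$. Under the null, $Z_i\sim C$, the $e_i$ and $t_i$ are fair signs, $\tilde\eta_i$ is uniform on $(-\frac12,\frac12)$, and all these variables are independent.

Let $W^\circ(t)$ be the statistic computed from the ranks of the locations of the points with $t_p=1$. Then $W_n=W^\circ(e)$, so comparing $W_n$ with $W^\circ(t)$ gives an exact, infeasible test. Write $W^*(t)=W_n^\tau$. Besides $Z$ and $t$, it depends on $e$ and $\tilde\eta$.

## 4 Asymptotic properties

### 4.1 Validity without regularity

**Theorem 4.1.** *Let $C$ be symmetric. If $W_n=S_n$, suppose also that $C$ is differentiable at $C$-almost every point.*

*(a) $W_n\rightsquigarrow W$, and $\mathrm P(W_n^\tau\le y\mid\text{data})\to\mathrm P(W\le y)$ in probability at every continuity point $y$.*

*(b) Unless $W=0$ a.s., $\mathrm P(P_n\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

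*(c) Suppose that $W_n$ is $R_n$ or $T_n$ and that $W=0$ a.s. For exchangeability, $C$ is then an ordinal sum of countermonotone copulas, and $P_n=1$ a.s. For radial symmetry, $C$ is comonotone or countermonotone.*

*If instead $C$ is any asymmetric copula, then $P_n\to0$ in probability for $R_n$ and $T_n$, and also for $S_n$ when $\int(C-C^\iota)^2dC>0$.*

The ordinal sums in (c) have $V=a+b-U$ when $U$ lies in one of a possibly empty family of disjoint intervals $(a,b)$, and $V=U$ otherwise. Thus the exchangeability tests based on $R_n$ and $T_n$ have limiting rejection probability at most $\alpha$ at every exchangeable copula.

### 4.2 Failure of the weighted statistic

The extra condition on $S_n$ holds for all regular and all absolutely continuous copulas. It cannot be dropped.

**Theorem 4.2.** *Let $C$ be exchangeable and absolutely continuous off the diagonal, with $\mathrm P(U=V)>0$ and $C(u,u)<u$ on $(0,1)$. Then the exchangeability test based on $S_n$ satisfies $\liminf_n\mathrm P(P_n\le\alpha)>\alpha$ for every $\alpha\in(0,1)$.*

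Examples are the Cuadras–Augé copulas $(u\wedge v)^\lambda(uv)^{1-\lambda}$, $0<\lambda<1$. Ranking moves the diagonal points onto a curve at distance of order $n^{-1/2}$ from the diagonal. Randomization divides them between two such curves, which makes the randomized statistic too small.

### 4.3 Accuracy under smoothness

In this subsection $W_n=R_n$, and $C$ is smooth and symmetric. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. Following Erdős, Knowles and Yau (2013), we write $X\prec a$, or $X=O_\prec(a)$, if $\{|X|\le n^\varepsilon a\}$ is overwhelming for every $\varepsilon>0$, uniformly in any indices.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform distribution on the grid $\{0,\frac1n,\dots,\frac{n-1}n\}^2$. Here we take $\dot C_1(u,\cdot)$ to be the conditional cdf of $V$ when $0<u<1$ and the identity when $u\in\{0,1\}$, and likewise for $\dot C_2$. Put
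$$\Lambda(t)=n^{-1/2}\sum_it_i\psi(Z_i),\qquad Q(t)=\|\Lambda(t)\|^2.$$

**Lemma 4.1.** *Both $W^\circ(t)-Q(t)$ and $W^*(t)-Q(t)$ are $O_\prec(n^{-1/2})$. Reversing one $t_i$ changes either difference by $O_\prec(n^{-1})$. Reversing one $e_i$ changes $W^*(t)$ by $O_\prec(n^{-1})$.*

The next lemma replaces indicators by smooth functions. Fix $\kappa\in(0,\frac1{10})$. Let $h(y)=\int_{-\infty}^{n^\kappa y}k_0$, where $k_0$ is a real Schwartz function whose Fourier transform equals one on $[-1,1]$. For a function $X$ on $\{-1,1\}^n$, let $|X|_{\mathcal A}$ be the infimum of the total variations of complex measures $\mu$ with $X(t)=\int\exp(\mathrm i\,s\cdot t)\,\mu(ds)$. This norm is submultiplicative.

**Lemma 4.2.** *Let $t$ be a vector of independent fair signs, independent of a $\sigma$-field $\mathcal G\supset\sigma(Z)$. Let $X$ be a $\mathcal G$-measurable real function on $\{-1,1\}^n$ with $|X|_{\mathcal A}\le n^{O(1)}$. Suppose that reversing one sign changes $X(t)$ by $O_\prec(n^{\kappa-1})$. Then $Y=Q(t)+X(t)$ satisfies*
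$$\sup_y\big|\mathrm P(Y\le y\mid\mathcal G)-\mathrm E[h(y-Y)\mid\mathcal G]\big|\prec n^{5\kappa-1}.$$

The main step shows that the $n^{-1/2}$ discrepancy between the two randomized statistics cancels on average.

**Lemma 4.3.** *Uniformly over $g$ on $[0,\infty)^2$ whose derivatives of orders zero to three are bounded by $(1+x+y)^{-3}$,*
$$\mathrm E\big[g(Q(e),Q(t))\,\{W^*(t)-W^\circ(t)\}\big]\prec n^{-1}.$$

**Theorem 4.3.** *Let $C$ be smooth and symmetric, and let $W_n=R_n$. Then*
$$\sup_y|\mathrm P(W_n^\tau\le y\mid\text{data})-\mathrm P(W_n\le y)|\prec n^{-1/2}.\tag{4.1}$$
*Moreover, for every $\alpha\in(0,1)$ and $\varepsilon>0$,*
$$\mathrm P(P_n\le\alpha)=\alpha+O(n^{-1+\varepsilon}),\qquad\sup_{N\ge1}\Big|\mathrm P(P_{n,N}\le\alpha)-\frac{\lfloor\alpha(N+1)\rfloor}{N+1}\Big|=O(n^{-1+\varepsilon}).\tag{4.2}$$

## 5 Final remarks

All results are for a fixed copula, and the constants in (4.2) depend on $C$, $\alpha$ and $\varepsilon$. We have not proved a matching lower bound, nor any rate for $S_n$ or $T_n$. At asymmetric copulas that are not regular we prove only that $W_n^\tau$ is tight, which is what consistency requires. Higher dimensions and serial dependence are not treated.

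## A Proofs and supplementary lemmas

### A.1 Orders and ranks

Each of $W^\circ$ and $W^*$ is determined by $t$ and by two orders on $\mathcal P$, one for each coordinate $j$. The *true* orders compare locations. The *feasible* orders compare keys. In orbit $i$, the point with $e_p=1$ has key $(U_{ni},V_{ni})-n^{-1}(\tilde\eta_i,\tilde\eta_i)$, and its partner has the image of this key under $\iota$. The keys with $t_p=1$ are a translate of the points in Procedure 3.1. Almost surely ties occur only between partners, and we break them by a fixed rule. The orders do not depend on $t$.

The labels split $\mathcal P$ into two $e$-classes and two $t$-classes. Their four intersections are *cells* $\gamma$, with labels $e_\gamma,t_\gamma$. Let $\nu_{jp}$ and $r_{jp}$ be the ranks of $p$ in its $e$-class and its $t$-class. The $j$th coordinate of its key is
$$(\nu_{jp}-\theta1\{e_p=-1\}\pm\tilde\eta_i)/n.\tag{A.1}$$
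Let $\chi^j_{pq}$ be $1$, $\frac12$ or $0$ according as $q$ precedes, equals or follows $p$. Put $\hat p_j=(r_{jp}-\theta1\{t_p=-1\})/n$. Then
$$\hat p_j=x_{jp}+t_pB_{jp},\qquad x_{jp}=\frac{1-\theta+\sum_q\chi^j_{pq}}{2n},\qquad B_{jp}=\frac{\theta+\sum_qt_q\chi^j_{pq}}{2n}.\tag{A.2}$$
With $D(z)=n^{-1/2}\sum_pt_p1\{\hat p\le z\}$, the three statistics are $\iint D^2$, $n^{-1}\sum_{t_p=1}D(\hat p)^2$ and $\sup|D|$.

Within an $e$-class the orders agree with the locations. Hence there are thresholds $y_\gamma(z)=(y_{1\gamma}(z_1),y_{2\gamma}(z_2))$ such that, for $p\in\gamma$, we have $\hat p_j\le u$ exactly when $p_j\le y_{j\gamma}(u)$.

### A.2 Proofs of Theorems 4.1 and 4.2

Write $a=n^{-1/2}\sum_pe_p1\{p\le\cdot\}$, $b=n^{-1/2}\sum_pt_p1\{p\le\cdot\}$ and $\sigma_j(u)=n^{-1/2}\sum_p(1\{p_j\le u\}-u)$. Under the null, $a$ and any fixed number of versions of $b$ from independent draws of $t$ converge jointly to independent copies of $\mathbb A$, by Donsker's theorem. Put $C_{(1)}=C$ and $C_{(-1)}=C^\iota$.

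**Lemma A.1.** *For any copula and the feasible orders, the thresholds can be chosen so that, uniformly,*
$$\begin{aligned}2\sqrt n(\hat p_j-p_j)&=(\sigma_j+e_pa_j+t_pb_j)(p_j)+o_P(1),\\2\sqrt n(u-y_{j\gamma}(u))&=(\sigma_j+e_\gamma a_j+t_\gamma b_j)(u)+o_P(1),\\D(z)&=b(z)+\tfrac12\sqrt n\sum_\gamma t_\gamma C_{(e_\gamma)}(y_\gamma(z))+o_P(1).\end{aligned}$$
*For the true orders the same holds with $a$ replaced by zero.*

*Proof.* The cell processes $n^{-1/2}(\sum_{p\in\gamma}1\{p\le\cdot\}-nC_{(e_\gamma)}/2)$ converge weakly to continuous limits. We have exactly $2\sqrt n(\nu_{jp}/n-p_j)=(\sigma_j+e_pa_j)(p_j)$. Up to $O(1/n)$, $x_{jp}$ equals $\nu_{jp}/n$ for the feasible orders, by (A.1), and $p_j+\sigma_j(p_j)/(2\sqrt n)$ for the true orders.

The points of either $e$-class that precede $p$ are those below a threshold $p_j+O_P(n^{-1/2})$. Asymptotic equicontinuity therefore gives $2\sqrt nB_{jp}=b_j(p_j)+o_P(1)$, and (A.2) gives the first line. The second follows by inversion and equicontinuity. The third follows by evaluating the cell processes at the thresholds. ∎

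*Proof of Theorem 4.1.* For each $e$-class, the thresholds of its cells with $t_\gamma=1$ and $t_\gamma=-1$ differ by
$$-n^{-1/2}(b_1(z_1),b_2(z_2))+o_P(n^{-1/2}).\tag{A.3}$$
Copulas are Lipschitz, so $W_n^\tau=O_P(1)$ for every $C$. Under the stated alternatives $R_n/n$, $S_n/n$ and $T_n/\sqrt n$ have positive limits. This proves the last assertion. Now let $C$ be symmetric.

(a) Write $W=\Phi(\mathbb A)$. The map $\Phi$ is continuous in the supremum norm. We claim that the statistic equals $\Phi(b)+o_P(1)$ for either pair of orders. For fixed $M$, the function
$$\epsilon_n(z)=\sqrt n\sup_{|z'-z|\le M/\sqrt n}|C(z')-C(z)-\nabla C(z)\cdot(z'-z)|$$
is bounded uniformly in $n$ and tends to zero at points of differentiability. By Lemma A.1, outside an event whose limiting probability is small when $M$ is large,
$$|D(z)-Lb(z)|\le2\epsilon_n(z)+o_P(1),\qquad|D(\hat p)-Lb(p)|\le2\epsilon_n(p)+o_P(1),$$
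uniformly in $z$ and $p$. Dominated convergence gives $\|D-Lb\|_{L^k}=o_P(1)$ for every finite $k$. This settles $R_n$.

The locations with $t_p=1$ are iid from $C$. So, under the extra condition, dominated convergence also reduces $S_n$ to $n^{-1}\sum_{t_p=1}Lb(p)^2$. The law of large numbers for $(Lf)^2$ is uniform over compact sets of continuous $f$. Asymptotic tightness of $b$ now settles $S_n$.

For $T_n$ we have $\sup|D|\ge\|Lb\|_{L^k}+o_P(1)$. By Dini's theorem, $\|Lf\|_{L^k}\uparrow\|Lf\|_{L^\infty}$ uniformly over compact sets of $f$. This gives the lower bound.

For the upper bound, mollification shows that $C(y)-C(y')$ lies between the essential infimum and supremum of $\nabla C\cdot(y-y')$ on any neighborhood of the segment $[y,y']$. Apply this to each pair of thresholds in (A.3), using the ball of radius $n^{-1/4}$ about $z$. By equicontinuity of $b$, $D(z)$ is uniformly within $o_P(1)$ of the average of two numbers, each bounded in modulus by $\|Lb\|_{L^\infty}$. The claim follows.

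Thus $W_n$ and two conditionally independent copies of $W_n^\tau$ converge jointly to independent copies of $W$. As in Hoeffding (1952), the conditional cdf then has the right limiting mean and vanishing variance.

(b) $W$ or $\sqrt W$ is a continuous seminorm of $\mathbb A$. Its law has no atom except possibly at zero (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). An atom at zero has mass one, by the Gaussian zero–one law. Hence the cdf of $W$ is continuous, and by (a) $P_n$ is asymptotically uniform.

(c) If $W=0$, then $\psi(z)=0$ a.e. for $C$-almost every $z$. For exchangeability, take such a $z$ with $z_1<z_2$ and put $I=(z_1,z_2)$. For $u\in I$, the value $\psi(z)(u,v)$ is $-\dot C_1$, $\dot C_2-\dot C_1$ or $1-\dot C_1$ according as $v$ is below, in or above $I$. So $U\in I$ implies $V\in I$ a.s., and on $I^2$ the copula is a function of $u+v$. This forces $V=z_1+z_2-U$ when $U\in I$.

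Overlapping intervals with this property share a midpoint, so the maximal ones are disjoint and $C$ is the stated ordinal sum. The rank permutation is then an involution, and $W_n=0$.

For radial symmetry, take such a $z$ with $z_1,z_2<\frac12$. The same computation shows that the strips $z_1<u<1-z_1$ and $z_2<v<1-z_2$ have all their mass in their intersection, where $\dot C_1+\dot C_2=1$. Hence $z_1=z_2$ and $V=U$ there. If $z_1<\frac12<z_2$, reflection gives $V=1-U$ instead. Let $z_1\downarrow0$. ∎

*Proof of Theorem 4.2.* Let $m$ be the density of $\mathrm P(U=V\in\cdot)$, and put $J(x)=\mathrm P(U<V\le x)$. Then
$$C(x,y)=\int_0^{x\wedge y}m+J(x)+J(y)-\mathrm P(x\wedge y<U<V\le x\vee y).$$
For almost every $u$, the last term is $o(|x-u|+|y-u|)$. To see this, apply Lebesgue's differentiation theorem to $\mathrm P(0<V-U\le1/k\mid U=\cdot)$ and let $k\to\infty$. Hence, for almost every $u$ and some $d(u)$,
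$$C(u+s_1,u+s_2)=C(u,u)+d(u)(s_1+s_2)-\tfrac12m(u)|s_1-s_2|+o(|s|).$$
Here $a_2=-a_1$, $b_2=-b_1$ and $b(u,u)=0$. For a point $p$ at $(u,u)$ with $t_p=1$, Lemma A.1 therefore approximates $D(\hat p)$ by
$$\tfrac12m\,(|b_1|+|b_1+e_pa_1|-|a_1|),$$
evaluated at $u$. The two values of $e_p$ give $m|b_1|$ and $m(|b_1|-|a_1|)_+$.

The argument used for $S_n$ in Theorem 4.1 now yields $W_n^\tau=\Phi(a,b)+o_P(1)$ and $W_n=\Phi(0,a)+o_P(1)$, where
$$\Phi(a,b)=\int_{u\ne v}(Lb)^2dC+\frac12\int_0^1m^3\big\{b_1^2+(|b_1|-|a_1|)_+^2\big\}.$$

The variance of $\mathbb A_1(u)$ is $2(u-C(u,u))>0$. So some Cameron–Martin direction $f$ has $\int m^3f_1^2>0$. Along $f$ the function $\Phi(a,\cdot)$ is strictly convex, so $\Phi(a,\mathbb A)$ has no atoms. Its support is $[0,\infty)$, because the support of $\mathbb A$ is a linear space. Its $(1-\alpha)$-quantile $c(a)$ is therefore continuous in $a$, and $c(a)\le c(0)$.

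Using $k$ independent draws of $t$ shows that the $k$th moment of $P_n$ converges to that of $\mathrm P(\Phi(\mathbb A,\mathbb A')\ge\Phi(0,\mathbb A)\mid\mathbb A)$, where $\mathbb A'$ is an independent copy. Thus
$$\liminf\mathrm P(P_n\le\alpha)\ge\alpha+\mathrm P\big(c(\mathbb A)<\Phi(0,\mathbb A)<c(0)\big).$$
Scale $f$ so that $\Phi(0,f)=c(0)$. Since $\Phi(f,f)<c(0)$, the open set $\{b:\Phi(f,b)<c(0)<\Phi(0,b)\}$ contains $(1+s)f$ for small $s>0$. It has positive probability, so $c(f)<c(0)$. The open set $\{a:c(a)<\Phi(0,a)<c(0)\}$ then contains $(1-s)f$, and it too has positive probability. ∎

### A.3 Tools for smooth copulas

We now work in the setting of Section 4.3. Put $\delta=n^{-1/2+\varepsilon_0}$ and $\omega(u)=\min(1,\delta/w(u))$. Since $\varepsilon_0>0$ is arbitrarily small, factors $n^{O(\varepsilon_0)}$ are harmless. The symbol $\lesssim$ hides constants. Our variables are polynomially bounded, so complements of overwhelming events may be ignored in expectations. Every statement also holds with the coordinates interchanged.

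**(T1) Moments.** Fix $s$. A sum over $s$-tuples of points of the product of their $t$-labels, with bounded coefficients independent of $t$, is $O_\prec(n^{s/2})$. This follows by expanding even moments. Also, if resampling any one of $m$ independent variables changes a function by $O_\prec(c)$, then averaging over these variables changes it by $O_\prec(c\sqrt m)$. This follows from Burkholder's inequality.

**(T2) Smoothness.** If $|z-z'|\lesssim\delta$, then $|\dot C_1(z)-\dot C_1(z')|\lesssim\omega(z_1)$. When $z_1=z_1'$, the difference is also $\lesssim\omega(z_2)$. In particular, given $U$, the probability that $V$ lies in an interval of length $O(\delta)$ is $\lesssim\omega(U)$. Further,
$$\int\omega\prec\delta,\qquad\int\omega^2\lesssim\delta,\qquad\int(w+\delta)\omega^2\prec\delta^2,$$
and the same bounds hold for grid averages.

**(T3) Ranks.** By Hoeffding's inequality, on an overwhelming event $\hat p_j$, $x_{jp}$ and $\nu_{jp}/n$ all lie within $\delta$ of $p_j$. We may then take $|y_{j\gamma}(u)-u|\le\delta$. Spacings within an $e$-class are $O_\prec(1/n)$. Only orbits straddling $p$ contribute to the sum in $B_{jp}$, so
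$$B_{jp}^2\prec(w(p_j)+\delta)/n.$$
By (A.1), moving one point in coordinate $j$, or reversing the $e$-labels of one orbit, changes the $j$th ranks of the other points by $O(1)$. It can reverse the order of two of them only if they are $O(1)$ positions apart.

**(T4) Runs.** Put $\xi_p(y)=1\{p_2\le y\}-\dot C_1(p_1,y)$. Over any $k$ points of a cell or $e$-class that are consecutive in the first coordinate, $\sup_y|\sum\xi_p(y)|\prec\sqrt k$. Indeed, given the labels, the locations in that cell or class are iid. Condition on their first coordinates, apply Hoeffding's inequality at $k+1$ equally spaced levels of $\sum\dot C_1(p_1,\cdot)$, and use monotonicity.

**(T5) Young's inequality.** For a sequence of length $O(n)$, let $\|f\|_V$ be $\max|f|$ plus the largest Euclidean norm of the increments of a subsequence. Then
$$\Big|\sum_kf(k)\{g(k)-g(k-1)\}\Big|\lesssim\|f\|_V\|g\|_V\log n.$$
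By Cauchy–Schwarz, a partition into $m+1$ intervals has a point whose deletion changes the Riemann–Stieltjes sum by at most $\|f\|_V\|g\|_V/m$. Summing over $m$ proves the inequality.

### A.4 Proof of Lemma 4.1

Index grid points by integers $(k,l)$, and put $(u,v)=(k,l)/n$. Let $H^\pm(k,l)$ count the points with $t_p=\pm1$, $r_{1p}\le k$ and $r_{2p}\le l$. For either pair of orders the statistic is $\|D\|^2$, and
$$\sqrt nD(k,l)=H^+(k,l)-H^-(k+\theta,l+\theta).$$
Put $\rho=D-\Lambda(t)$.

*Step 1: size of $\rho$.* Let $(x,y)$ be the thresholds of a cell for ranks $(k,l)$. Write
$$1\{p\le(x,y)\}-1\{p\le(u,v)\}=(1\{p_1\le x\}-1\{p_1\le u\})1\{p_2\le y\}+(1\{p_2\le y\}-1\{p_2\le v\})1\{p_1\le u\}.$$
Sum over the cell. By (T2) and (T4), the last factors of the two terms may be replaced by $\dot C_1(u,v)$ and $\dot C_2(u,v)$, with error $O_\prec(\sqrt{n\delta}+n\delta\omega(u)+n\delta\omega(v))$.

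Now multiply by $t_\gamma$ and sum over cells. The marginal counts at the thresholds cancel, since they are $k$ and $l$ in each $t$-class. So $\sqrt n\rho$ obeys the same error bound, and $\|\rho\|^2\prec n^{-1/2}$.

*Step 2: variation.* For either class,
$$H(k,l)-\sum_{k'=1}^k\dot C_1(k'/n,v)=\sum_{r_{1p}\le k}\{\xi_p(y)+O(\omega(r_{1p}/n))\},\tag{A.4}$$
where $y$ depends only on $l$ and the cell of $p$. By (T4) and (T2), this has $V$-norm $O_\prec(\sqrt n)$ as a function of $k$.

Call a random grid function *admissible* if its rows and columns have $V$-norm $O_\prec(1)$. By (A.4), $D$ is admissible. So is $\psi(z)$, whose rows and columns have total variation $O(\log n)$.

*Step 3: reversing $t_i$.* This replaces one point of each $t$-class by its partner. Let $H_0$ count the other $n-1$ points of a class by their ranks among themselves. If the remaining point $p$ has ranks $(r,s)$, then, with backward differences $\nabla_j$,
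$$H-H_0=1\{r\le k,s\le l\}(1+\nabla_1\nabla_2H_0)-1\{r\le k\}\nabla_1H_0-1\{s\le l\}\nabla_2H_0.$$
The mixed difference is nonzero at only $n-1$ grid points. Since $H-H_0$ is bounded, the $V$-norm bound for (A.4) holds for $H_0$ too.

Take the inner product with an admissible $f$. By (T5), we may replace $\nabla_jH_0$ by $\dot C_j$ at cost $O_\prec(n^{-1/2})$. By (T3), we may replace $(r,s)/n$ by $p$ at the same cost. Thus
$$\langle f,H-H_0\rangle=\langle f,\ell(p)\rangle+O_\prec(n^{-1/2}).$$
The shift by $\theta$ is harmless, because shifting $f$ changes it by $O_\prec(n^{-1/2})$ in $L^1$. With primes denoting values after the reversal, we obtain
$$\langle f,\rho'-\rho\rangle\prec n^{-1},\qquad\sup|D'-D|\lesssim n^{-1/2}.\tag{A.5}$$

*Step 4: the first two assertions.* Replacing $t$ by $-t$ exchanges $H^+$ and $H^-$, so $\mathrm E_t\rho=O(n^{-1/2})$. By (A.5) and (T1), $\langle\psi(Z_i),\rho\rangle\prec n^{-1/2}$. Hence $X=\|D\|^2-Q$ satisfies
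$$X'-X=2\langle D,\rho'-\rho\rangle+2\langle\rho,\Lambda'-\Lambda\rangle+O(n^{-1})\prec n^{-1}.$$
By Step 1 and (A.5),
$$\mathrm E_tX=\mathrm E_t\|\rho\|^2+2n^{-1/2}\sum_i\mathrm E_t[t_i\langle\psi(Z_i),\rho\rangle]\prec n^{-1/2}.$$
Now (T1) gives $X\prec n^{-1/2}$.

*Step 5: reversing $e_i$.* We treat $H^+$; the argument for $H^-$ is the same. Changing the orders one at a time splits the change in $H^+$ into
$$E(k,l)=\sum_{t_p=1}(1\{r'_{1p}\le k\}-1\{r_{1p}\le k\})1\{r_{2p}\le l\}$$
and a similar term for the second coordinate. Both are bounded, by (T3). It therefore suffices to show $\sum_kD(k,l)E(k,l)\prec n\delta$.

The bracketed differences sum to zero over $p$, so we may subtract $\dot C_1(u,v)$ from the last indicator. Adjacent values of $D$ differ by $O(n^{-1/2})$, and the point in orbit $i$ moves by $O(n\delta)$ ranks. Hence
$$\sum_kD(k,l)E(k,l)=\sum_pc_p\xi_p(y)D(r_{1p},l)+O_\prec(n\delta),\qquad c_p=\sum_q1\{t_p=t_q=1\}(\chi^1_{pq}-\chi^{1\prime}_{pq}).$$
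By (T5) on each cell, it remains to show that the partial sums of $c_p\xi_p(y)$ along an $e$-class have $V$-norm $O_\prec(n\delta)$, uniformly in $y$.

Discard the points whose first coordinate is within $10\delta$ of $0$, of $1$, of their partner's, or of one from orbit $i$. By (T2) and Chernoff's bound they contribute $O_\prec(n\delta)$.

For the others, condition on $(Z,e)$. By (A.1), the expected position of $p$ in the order is $2\nu_{1p}-\frac12+\theta e_p$. Hence $c_p$ has mean $(\nu_{1p}-\nu'_{1p})/2$. This is constant on three stretches of the $e$-class, so (T4) controls its contribution. The centered $c_p$ are bounded and have a dependency graph of bounded degree. Splitting them into $O(1)$ independent families, Hoeffding's inequality bounds their contribution over a run of length $k$ by $O_\prec(\sqrt k)$. Uniformity in $y$ follows by using the levels in (T4) together with the values $p_2$. ∎

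### A.5 Proof of Lemma 4.2

**Lemma A.2.** *When grid functions are viewed as step functions, the covariance operator $\Sigma_n$ of $\psi(Z_1)$ converges in trace norm to that of $L\mathbb A$, which has infinite rank.*

*Proof.* Convergence follows from dominated convergence. Since $C$ has a density, the points $Z_i,\iota Z_i$ are a.s. distinct. The rectangular increment of $\ell(z)$ over a square shrinking to an interior point $z'$ tends to $1\{z=z'\}$, by continuity of $\dot C_j$. So any finite number of the $\psi(Z_i)$ are a.s. linearly independent in $L^2$. ∎

By Esseen's smoothing inequality (Petrov, 1975, Chapter V), the supremum in Lemma 4.2 is at most a constant times
$$n^{5\kappa-1}+\int_{n^\kappa\le|\lambda|\le n^{1-4\kappa}}|\mathrm E[\exp(\mathrm i\lambda Y)\mid\mathcal G]|\,d\lambda.$$
We show that the integrand has expectation $O(n^{-A})$ for every $A$, uniformly in $\lambda$. Put $m=\lceil n^{1+\kappa/2}/|\lambda|\rceil\ge n^{9\kappa/2}$. Let $\mathrm E'$ average over $t_1,\dots,t_{2m}$ only.

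Apply Cauchy–Schwarz, using independent copies $t_i'$ of the first $m$ signs. For every $s\in\mathbb R^n$ this gives
$$|\mathrm E'\exp(\mathrm i\lambda Q+\mathrm i\,s\cdot t)|^2\le\Theta:=\mathrm E_{t,t'}\prod_{j=m+1}^{2m}\Big|\cos\frac{2\lambda\langle\Upsilon,\psi(Z_j)\rangle}n\Big|,\qquad\Upsilon=\sum_{i\le m}(t_i-t_i')\psi(Z_i).$$
Since $\|\Upsilon\|\prec\sqrt m$, the arguments of the cosines are small on an overwhelming event. Averaging over the $Z_j$ gives, for some $c>0$,
$$\mathrm E\Theta\le\mathrm E\exp(-cn^\kappa\langle\Upsilon,\Sigma_n\Upsilon\rangle/m)+O(n^{-A}).$$

Let $\Upsilon_d$ be the projection of $\Upsilon$ on the leading $d$ eigenvectors. By Lemma A.2, $\langle\Upsilon,\Sigma_n\Upsilon\rangle\ge c_d|\Upsilon_d|^2$, and the characteristic function of $\Upsilon_d$ is at most $\exp(-c_dm|s|^2)$ for $|s|\le c_d$. Write $\exp(-c'n^\kappa|\Upsilon_d|^2/m)$ as the average of $\exp(\mathrm i\,s\cdot\Upsilon_d)$ over a Gaussian $s$ with covariance $2c'n^\kappa m^{-1}I$. This gives $\mathrm E\Theta=O(n^{-\kappa d/2})$ for every $d$.

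By (T1), $\lambda(X-\mathrm E'X)\prec|\lambda|n^{\kappa-1}\sqrt m\lesssim n^{-3\kappa/4}$. Replace $\exp(\mathrm i\lambda(X-\mathrm E'X))$ by its Taylor polynomial of degree $r-1$. The expected error is $O(n^{-\kappa r/2})$. As a function of the $2m$ signs, the polynomial has $\mathcal A$-norm $n^{O(r)}$. The expected integrand is therefore at most $n^{O(r)-\kappa d/4}+O(n^{-\kappa r/2})$. Choose $r$ and then $d$ large. ∎

**Lemma A.3.** *As functions of $t$, each of $Q$, $W^\circ$ and $W^*$ has $\mathcal A$-norm $n^{O(1)}$. So does $W^*$ as a function of $e$.*

*Proof.* The claim for $Q$ is immediate. The others are sums of $4n^2$ bounded functions of two labels and four ranks. So it suffices to treat the indicators $1\{r_{jp}=r\}$. By Fourier inversion, the indicator that an integer-valued affine form takes a given value has norm at most one. Given $t_p$, the rank $r_{jp}$ is such a form in $t$.

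For $e$, specify $e_p$, $\nu_{jp}$, and the points of the other $e$-class whose ranks are within two of $\nu_{jp}$. There are polynomially many specifications, each described by $O(1)$ such forms. On each of them $r_{jp}$ is such a form in $e$, by (A.1). ∎

### A.6 Proof of Lemma 4.3

We need a discrete integration by parts. Its proof imitates the variance bound for Skorokhod integrals.

**Lemma A.4.** *Consider $M$ iid variables. Let $X_k\in\mathbb Z^2$ be a fixed function of the $k$th, taking each of the values $0,a,b$ with probability at least $w_0$. Let $G$ be a symmetric function of the variables, with $|G|\le1$ and with differences in one variable bounded by $M^{-1/2}$. If $|f|\le1$ and $\nabla_af=f(\cdot+a)-f$, then*
$$\textstyle|\mathrm E[G\,\nabla_af(\sum X_k)]|\lesssim(Mw_0)^{-1/2}.$$
*If also the mixed second differences of $G$ are bounded by $M^{-1}$, then $|\mathrm E[G\,\nabla_a\nabla_bf(\sum X_k)]|\lesssim(Mw_0)^{-1}$.*

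*Proof.* For the second bound add two more variables, and let $G^{kl}$ be $G$ evaluated without the $k$th and $l$th. Put
$$s_k^a=\frac{1\{X_k=a\}}{\mathrm P(X_k=a)}-\frac{1\{X_k=0\}}{\mathrm P(X_k=0)}.$$
The target equals $\mathrm E[G^{kl}s_k^as_l^bf(\sum_{i\le M+2}X_i)]$ for all $k\ne l$. It is therefore at most $M^{-2}\|\sum_{k\ne l}G^{kl}s_k^as_l^b\|_{L^2}$ in modulus.

Expand the square. The $s$'s are centered, so an index occurring in only one of two terms lets us take a difference, in that variable, of the other term's $G$. Also $\mathrm E|s_k^a|\le2$ and $\mathrm E(s_k^a)^2\le2/w_0$. The $O(M^{4-j})$ products with $j$ shared indices thus each have expectation $O(M^{j-2}w_0^{-j})$. Their total is $O(M^2w_0^{-2})$. The first bound is proved in the same way, with one index. ∎

Put $G=g(Q(e),Q(t))$. As a function of $(\Lambda(e),\Lambda(t))$ it has three bounded derivatives. Its differences in one and in two orbits are therefore $O(n^{-1/2})$ and $O(n^{-1})$. Call a term *negligible* if its expected modulus is at most $n^{-1+O(\varepsilon_0)}$. Superscripts on $\chi,\zeta,\mu$ denote coordinates.

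*Step 1: decomposition.* For either pair of orders put
$$\mu^j_{pq}=1-\hat p_j\vee\hat q_j,\qquad\zeta^j_{pq}=\hat p_j\vee\hat q_j-\chi^j_{pq}\hat p_j-\chi^j_{qp}\hat q_j.$$
Thus $\zeta^j_{pq}=|\hat p_j-\hat q_j|$ if reranking reverses $p$ and $q$, and $\zeta^j_{pq}=0$ otherwise. When it is nonzero, $t_p=-t_q$, $|p_j-q_j|\le2\delta$ and $\zeta^j_{pq}\le4\delta$. For fixed $p$, its nonzero values are $k/n$ for $k=1,\dots,|2nB_{jp}|-\frac12$. Hence
$$\sum_q\zeta^j_{pq}=2nB_{jp}^2-\frac1{8n}.\tag{A.6}$$
The statistic is $n^{-1}\sum_{p,q}t_pt_q\mu^1\mu^2$, which equals
$$\frac1n\sum_{p,q}t_pt_q(\mu^1+\zeta^1)(\mu^2+\zeta^2)+\frac1n\sum_{p,q}(\zeta^1\mu^2+\zeta^2\mu^1+\zeta^1\zeta^2).\tag{A.7}$$
By (T2), the expected number of pairs within $2\delta$ in both coordinates is $O_\prec(n^2\delta^2)$. So the $\zeta^1\zeta^2$ term is negligible.

Call a function on the square *tame* if it is bounded, has variation $O(\log n)$ in each coordinate, and changes by $O(\omega(z_j))$ when $z_j$ moves by $O(\delta)$. An *order sum* is $n^{-k-s/2}$ times a sum over $s\le2$ signed and $k\ge1$ unsigned indices in $\mathcal P$. Its summand is the product of:

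- the $t$-labels of the signed indices;
- a tame function of one unsigned index;
- a fixed collection of factors $\chi^j$, each linking an unsigned index to another index.

In the first sum of (A.7), substitute
$$\mu^j+\zeta^j=\frac1{2n}\sum_l\chi^j_{lp}\chi^j_{lq}-\chi^j_{pq}t_pB_{jp}-\chi^j_{qp}t_qB_{jq}+O(1/n).$$
The error is independent of $t$. By (T1) its contribution is negligible, and so is $n^{-1}\sum t_pt_q\chi^1_{pq}\chi^2_{pq}B_{1p}B_{2p}$. By (A.2) and $t_p^2=1$, all remaining terms are bounded multiples of order sums.

We next treat $\zeta^1\mu^2$; the term $\zeta^2\mu^1$ is analogous. Let $(\cdot,\cdot)$ be the inner product of $L^2[0,1]$, and let $\bar p_1$ be the point of $[\delta,1-\delta]$ nearest to $p_1$. Define
$$m_p=\dot C_1(\bar p_1,\cdot),\qquad J_p=1\{\hat p_2\le\cdot\}-1\{p_2\le\cdot\},\qquad\beta_p=\int_{\hat p_2}^1m_p-\tfrac12(m_p,m_p).$$
Call a pair *interior* if it lies in two different orbits, $|p_1-q_1|\le2\delta$, and $w(p_1),w(q_1)\ge c_0\delta$, where $c_0$ is a large constant. For such a pair, expanding $\mu^2_{pq}=(m_p+\xi_p+J_p,\,m_q+\xi_q+J_q)$ gives
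$$\begin{aligned}\mu^2_{pq}-\beta_p-\beta_q={}&(\xi_p,\xi_q)+(\xi_q,J_p+m_p-m_q)+(\xi_p,J_q+m_q-m_p)\\&+O\big(\omega(p_1)^2+\delta1\{|p_2-q_2|\le2\delta\}\big).\end{aligned}\tag{A.8}$$

Sum with weights $\zeta^1_{pq}/n$. The $\omega^2$ error is negligible by (A.6), (T3) and (T2), and the other error by the count of close pairs above. For the remaining pairs, the left side of (A.8) is bounded and its contribution is negligible too. Indeed, near the boundary $\omega\gtrsim1$, and partners are within $2\delta$ with probability $O_\prec(\delta)$.

By (A.6), the $\beta$ terms over all pairs contribute $4\sum_p\beta_pB_{1p}^2+O(1/n)$. Here
$$\beta_p=\int_{p_2}^1m_p-\tfrac12(m_p,m_p)+(p_2-x_{2p}-t_pB_{2p})m_p(p_2)+O(\delta\omega(p_1)).$$
The error is negligible by (T2) and (T3), and the $t_pB_{2p}$ term by (T1). The rest gives order sums.

The formulas are the same for both pairs of orders. It remains to compare the order sums, and to show that each inner product in (A.8), multiplied by $G\zeta^1_{pq}1\{\text{interior}\}$, has expectation $O_\prec(\delta^4)$.

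*Step 2: order sums.* Terms in which an unsigned index shares an orbit with another index are negligible, by (T1). If two signed indices share an orbit, the product of their labels is constant. Since orbits are exchangeable, it suffices to show
$$n^{s/2}\,\mathrm E[G\,t_1\cdots t_s\,\varphi\,(F^*-F^\circ)]\prec\delta^2.\tag{A.9}$$
Here $\varphi$ is tame, and $F$ is a bounded function of comparisons between points from different orbits among the first $d=O(1)$. Its superscript indicates the orders used. We identify a comparison with its mirror image, which it determines.

Call a comparison *close* if its two coordinates differ by at most $10\delta$. This has probability $O(\delta)$. Two distinct comparisons are both close with probability $O_\prec(\delta^2)$. Indeed, if they involve the same two coordinates of the $Z_i$, both coordinates must be near $\frac12$. Otherwise, apply (T2) to a coordinate occurring in only one of them.

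Let $\mathcal H$ be generated by the other $n-d$ orbits. Taylor's formula gives
$$n^{s/2}\mathrm E_{t_1,\dots,t_d}[G\,t_1\cdots t_s]=\Gamma(Z_1,\dots,Z_s)+O(n^{-1/2}),$$
where the function $\Gamma$ is $\mathcal H$-measurable. It is a polynomial with bounded coefficients in $\langle\Lambda_0,\psi(Z_i)\rangle$ and $\langle\psi(Z_1),\psi(Z_2)\rangle$, where $\Lambda_0$ is $\Lambda(t)$ without its first $d$ terms. Since $\sup|\Lambda_0|\prec1$, $\Gamma$ is tame in each argument up to a factor $O_\prec(1)$. The Taylor error is harmless, because $F^*\ne F^\circ$ requires a close comparison.

Unless two comparisons are close, $F^*-F^\circ$ is the sum over comparisons of $(\chi^*-\chi^\circ)\partial F$. Here $\partial F$ is the effect of switching that comparison while the others keep their true values.

Fix one comparison, say of $p_1$ with $q_1$. Let $\nu_\pm(u)$ count the points of the other $n-d$ orbits with $e$-label $\pm1$ and first coordinate at most $u$. By (A.1) and the spacing bound, except with probability $O_\prec(1/n)$ we have $\chi^*-\chi^\circ=f$, where
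$$2f=\operatorname{sgn}(\nu_{e_p}(p_1)-\nu_{e_q}(q_1))-\operatorname{sgn}(p_1-q_1).$$
This function changes sign when $(p_1,e_p)$ and $(q_1,e_q)$ are exchanged. On an overwhelming event it vanishes unless $|p_1-q_1|\le2\delta$.

The quantity $\Gamma\varphi\,\partial F$ involves no labels from the first $d$ orbits. Let $A(p_1,q_1)$ be its conditional mean given $\mathcal H,p_1,q_1$. The contribution of our comparison is then
$$\tfrac12\mathrm E\big[f\{A(p_1,q_1)-A(q_1,p_1)\}\big].$$
Exchanging the arguments of $A$ has three effects.

1. The conditional cdfs of $p_2$ and $q_2$ change uniformly by $O(\omega(p_1))$. They are integrated against a function of variation $O_\prec(1)$.
2. The factor $\Gamma\varphi$ changes by $O_\prec(\omega(p_1))$.
3. The factor $\partial F$ changes only if a second comparison is close.

The contribution is thus $O_\prec(\delta\int\omega+\delta^2)$, which proves (A.9).

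*Step 3: one centered factor.* Let $\xi$ be a bounded function on $[0,1]$, determined by the location of $q$ and centered given $q_1$. Let $f$ be a random function with $\|f\|_{L^1}\le\vartheta(p)$ on interior pairs, where $\vartheta$ depends on the location of $p$ and $\mathrm E\vartheta\prec\delta$. Suppose that $f$ changes by $O(1/n)$ in $L^1$ when $q_2$ changes. We claim that
$$\mathrm E[G\zeta^1_{pq}(\xi,f);\ \text{interior}]\prec\delta^4.\tag{A.10}$$

Resample $q_2$ given $q_1$ in $G$, $\zeta^1_{pq}$ and $f$, but not in $\xi$. This makes the expectation zero. It changes $G$ by $O(n^{-1/2})$. By (T3), it changes $\zeta^1_{pq}$ by $O(1/n)$ unless $p$ and $q$ are $O(1)$ positions apart, in which case the change is $O(\delta)$. Given the location of $p$, that event has probability $O(1/n)$ by exchangeability of the other orbits, while the pair is interior with probability $O(\delta)$. The total change is therefore
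$$O\big((n^{-1/2}\delta^2+\delta/n)\,\mathrm E\vartheta+\delta^2/n\big)\prec\delta^4.$$
With $\vartheta\asymp\omega(p_1)$, this handles the second and third inner products in (A.8).

*Step 4: two centered factors.* Let $\xi_p'$ be zero when $|p_2-p_1|\le10\delta$. Otherwise let it be $\xi_p$ minus its conditional mean given $p_1$ and $|p_2-p_1|>10\delta$. Then $\xi_p'$ is centered given $p_1$, and
$$|\xi_p-\xi_p'|\lesssim\omega(p_1)+1\{|p_2-p_1|\le10\delta\}.$$
Two applications of (A.10) replace $(\xi_p,\xi_q)$ by $(\xi_p',\xi_q')$.

Condition on $p_1=u$, on $q_1$, and on the labels and $\tilde\eta$'s of both orbits. Since both factors are centered, it suffices to bound the mixed difference of $\mathrm E[G\zeta^1_{pq}\mid p_2,q_2]$ in $(p_2,q_2)$, over values at which $\xi'_p$ and $\xi'_q$ are not set to zero. A bound $O(\delta/(nw(u)))$ is enough, because its integral over interior $(p_1,q_1)$ is $O_\prec(\delta^2/n)$.

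For radial symmetry, $\zeta^1_{pq}$ does not depend on $(p_2,q_2)$, and the mixed difference of $G$ is $O(1/n)$. This gives the bound.

For exchangeability, $p_2$ and $q_2$ are the first coordinates of the partners. They lie outside $I=[u-8\delta,u+8\delta]$. Condition also on all other orbits with a coordinate in $I$. The remaining $M$ orbits are iid, and $M\ge n/2$ on an overwhelming event. For each of them, let $X_k$ be the sum of the label vectors $(e,t)$ of its points with first coordinate below $I$.

By (A.1), the order of the points in $I$ depends on the points outside $I$ only through the sum of the $e$-labels below $I$. By (T3), points below $I$ precede $p$ and $q$, and points above $I$ follow them. So, given the order within $I$, the difference $\hat p_1-\hat q_1$ depends only on the sum of the $t$-labels below $I$. On an overwhelming event, therefore,
$$\zeta^1_{pq}=f\Big(\sum_kX_k-(e_p,t_p)1\{p_2<u\}-(e_q,t_q)1\{q_2<u\}\Big),$$
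where $0\le f\le4\delta$ and $f$ is determined by the conditioning.

Each of the values $0$ and $(\pm1,\pm1)$ of $X_k$ has probability $\gtrsim w(u)$. To see this, note that $|\dot C_1(s,u)-\dot C_1(u,u)|\le\frac14$ for $|s-u|\le cw(u)$, with $c>0$ small. If $\dot C_1(u,u)\ge\frac12$, the events $\{U<u,V<u\}$ and $\{U>u,V<u\}$ therefore both have probability $\gtrsim w(u)$. Otherwise the same holds with $V>u$. Excluding $I$ costs $O(\delta)$, which is harmless for large $c_0$.

The mixed difference of the product $Gf$ is a sum of four terms. In each, $G$ is differenced in $j$ of the two variables and $f$ in the other $2-j$. By Lemma A.4, such a term has expectation
$$O\big(\delta\,n^{-j/2}(nw(u))^{-(2-j)/2}\big)=O\big(\delta/(nw(u))\big).$$
This completes the proof. ∎

### A.7 Proof of Theorem 4.3

Write $\approx$ and $\simeq$ for equality up to $O_\prec(n^{-1+c\kappa})$ and $O_\prec(n^{-1/2+c\kappa})$ respectively, uniformly in $y$. The constant $c$ does not depend on $\kappa$, which is arbitrarily small. Define
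$$\begin{aligned}\Psi^\circ(y)&=\mathrm E[h(y-W^\circ(t))\mid Z],&\Psi(y)&=\mathrm E\,h(y-Q(t)),\\\Psi^*(y)&=\mathrm E[h(y-W^*(t))\mid Z,e],&\Delta(y)&=\mathrm E[h'(y-Q(t))\{W^*(t)-W^\circ(t)\}\mid Z,e].\end{aligned}$$
Lemmas 4.1, 4.2 and A.3, with Taylor's formula, give
$$\mathrm P(W_n\le y\mid Z)\approx\Psi^\circ(y),\qquad\mathrm P(W_n^\tau\le y\mid\text{data})\approx\Psi^*(y)\approx\Psi^\circ(y)-\Delta(y).\tag{A.11}$$

Resampling $Z_i$ changes $\mathrm E_th(y-Q(t))$ by an amount $\approx0$, because averaging over $t_i$ removes the linear term. The same holds for $h'$. By (T1), a polynomially fine net in $y$, and Lemma 4.1, we get $\Psi^\circ\simeq\Psi^*\simeq\Psi$ and $\Delta\simeq0$, and likewise for first derivatives. This proves (4.1).

Let $\mathcal N_n$ be centered Gaussian with covariance $\Sigma_n$. Lindeberg's replacement argument gives $\Psi(y)\simeq\mathrm Eh(y-\|\mathcal N_n\|^2)$, again together with first derivatives. By Lemma A.2, the characteristic functions of $\|\mathcal N_n\|^2$ converge to that of $W$ and are uniformly $O((1+|\lambda|)^{-2})$. So $\Psi$ and $\Psi'$ converge uniformly to the cdf and density of $W$. As $W$ is a weighted sum of independent $\chi^2_1$ variables, this density is positive on $(0,\infty)$.

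On an overwhelming event we can therefore solve
$$\Psi(\bar y)=\Psi^\circ(y^\circ)=\Psi^*(y^*)=1-\alpha$$
uniquely near the $(1-\alpha)$-quantile of $W$, where all three slopes are bounded away from zero. Put $\sigma=\Psi'(\bar y)$. Then $y^\circ\simeq y^*\simeq\bar y$, and (A.11) gives $y^*\approx y^\circ+\Delta(\bar y)/\sigma$.

Put $Y=W_n-\Delta(\bar y)/\sigma$. By (A.11) and monotonicity of the randomization cdf, on an overwhelming event $\{P_n>\alpha\}$ lies between the two events $\{Y\le y^\circ\pm n^{-1+c\kappa}\}$, after enlarging $c$.

By Lemmas 4.1 and A.3, Lemma 4.2 applies to $Y$, with the signs $e$ and $\mathcal G=\sigma(Z)$. Since $y^\circ$ depends only on $Z$,
$$\mathrm P(P_n>\alpha)\approx\mathrm Eh(y^\circ-Y)\approx\mathrm Eh(y^\circ-W_n)+\sigma^{-1}\mathrm E[h'(\bar y-Q(e))\Delta(\bar y)].$$
The first term is $\mathrm E\Psi^\circ(y^\circ)\approx1-\alpha$. The second is $\approx0$, by Lemma 4.3 applied to $g(x,y)=n^{-c\kappa}h'(\bar y-x)h'(\bar y-y)$. This proves the first part of (4.2), uniformly for $\alpha$ in compact subsets of $(0,1)$.

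For the second part put $j=\lfloor\alpha(N+1)\rfloor$. The case $j=0$ is trivial. Otherwise $\mathrm P(P_{n,N}\le\alpha)=\mathrm P(P_n\le\beta)$, where $\beta$ is the $j$th order statistic of $N$ uniforms independent of the data, and $\mathrm E\beta=j/(N+1)$. If $N\ge\log^2n$, then $\beta$ lies in a fixed compact subset of $(0,1)$ on an overwhelming event, and the first part applies.

If $N<\log^2n$, extend the polynomial $f(x)=\mathrm P(\beta\ge1-x)$ from $[0,1]$ to the line, with four derivatives of size $N^{O(1)}$. By (A.11) and Lemma 4.1,
$$\mathrm P(P_n\le\beta)\approx\mathrm Ef(\Psi^\circ(W_n))-\mathrm E\big[f'(\Psi(Q(e)))\,h'(Q(e)-Q(t))\{W^*(t)-W^\circ(t)\}\big].$$
The continuous function $\Psi^\circ$ approximates the conditional cdf of $W_n$, whose jumps are therefore $\approx0$. So the first term is $\approx\int_0^1f=\mathrm E\beta$. Since $Q\prec1$, we may insert in the second term a smooth cutoff at $Q(e)+Q(t)\le n^\kappa$. That term is then $\approx0$ by Lemma 4.3. ∎

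## References

Baringhaus, L. and Grübel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

Beare, B. K. and Seo, J. (2020). Randomization tests of copula symmetry. *Econometric Theory* 36. arXiv:1911.05307.

Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for $U$-statistics. *Annals of Probability* 27, 454–521.

Billio, M., Frattarolo, L. and Guégan, D. (2022). High-dimensional radial symmetry of copula functions: multiplier bootstrap vs. randomization. *Symmetry* 14, 97.

Bücher, A. and Pakzad, C. (2025). The empirical copula process in high dimensions: Stute's representation and applications. arXiv:2405.05597.

Bücher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Annals of Statistics* 42, 1598–1634.

Davydov, Y. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals.* American Mathematical Society.

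Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré* 14, 1837–1926.

Genest, C. and Nešlehová, J. G. (2014). On tests of radial symmetry for bivariate copulas. *Statistical Papers* 55, 1107–1119.

Genest, C., Nešlehová, J. and Quessy, J.-F. (2012). Tests of symmetry for bivariate copulas. *Annals of the Institute of Statistical Mathematics* 64, 811–834.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 50, 333–355.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.

Lyu, G. and Belalia, M. (2023). Testing symmetry for bivariate copulas using Bernstein polynomials. *Statistics and Computing* 33. arXiv:2202.12787.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

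Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18, 764–782.

Seo, J. (2021). Randomization tests for equality in dependence structure. *Journal of Business and Economic Statistics* 39. arXiv:1811.02105.

Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* 67, 251–282.
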